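# Nonredundant reconstruction of spatially undersampled signals in evolutionary systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $f\in\ell^2(\mathbb Z^d)$ evolves under a bounded convolution operator, and its first $N$ states are recorded on $m\mathbb Z^d$. Stable recovery usually requires extra samples of $f$. We show that the infimum of their density is the normalized mean nullity $\kappa$ of a Vandermonde matrix. If the symbol lies in the Sobolev space $H^s$ with $s>d/2$, the same infimum is approached by periodic schemes with no redundancy: after some lattice samples are discarded, the sampling map is an isomorphism. In every dimension this fails for some bounded symbols in $H^{d/2}$. For continuous, symmetric, strictly decreasing symbols on the line, we also describe all sets of extra samples that give stable recovery.

## 1. Introduction

The samples in Shannon's theorem have two useful properties. They determine a bandlimited function stably, and none of them is superfluous, since every square-summable sequence occurs as data. We ask whether both properties can be kept when samples in space are traded for samples in time.

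Suppose, for example, that $f\in\ell^2(\mathbb Z)$ evolves by $(Af)(x)=\frac12(f(x-1)+f(x+1))$, and that $f$ and $Af$ are recorded at the even integers. Recovery is unstable, because a long alternating sequence on the odd integers is nearly invisible. Measuring $f$ also on $1+2n\mathbb Z$ restores stability. The values of $Af$ on $2n\mathbb Z$ can then be discarded, and the remaining data are free of redundancy. This can be checked recursively because the kernel has finite support. For a general kernel no such recursion is available.

**The exchange problem.** Given coarse samples of $f,Af,\dots,A^{N-1}f$, how many extra samples of $f$ does stable recovery require? Can they be exchanged for some of the given samples so that no redundancy remains?

Following the work of Lu and Vetterli on sensor networks [13], Aldroubi, Davis and Krishtal [3, Theorem 2.1] characterized the kernels on $\mathbb Z$ that need no extra samples. They also gave sparse periodic sets of extra samples for symmetric decreasing symbols, and for systems with finitely many singular frequencies [3, Theorems 2.4 and 2.5]. Those schemes are redundant. Later work treats special multidimensional kernels [1], finite groups [18], necessary conditions on sensors in $\mathbb Z$ [9], and continuous time [4, 19]. The survey [2] covers the subject, including the fact that full orbits of a normal operator never form a basis.

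We answer the first question for all bounded symbols in all dimensions. This part is close in spirit to Landau's theorem [11] and to the near-critical frames and Riesz sequences of Bownik and van Velthoven [5, 6]. Our main contribution concerns the second question, which asks for a Riesz basis. The answer is positive for all bounded symbols in $H^s(\mathbb T^d)$ if and only if $s>d/2$.

Several tools are borrowed. The positive result uses determinantal, or volume, sampling [8, 14]. The negative result uses an invariant measure on the translates of a sampling set, together with its spectral measures. This device appears in work on the nonexistence of exponential Riesz bases; see [12], and [10, 16, 20] for related results. The noise estimate uses the interlacing method of Marcus, Spielman and Srivastava [15], in the form for principal submatrices studied by Ravichandran [17]. A related selection theorem with prescribed group sizes is due to Chen and Liu [7].

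### 1.1. Organization

Section 2 states the main theorem and its consequences, and ends with the proofs. Section 3 states and then proves the noise estimates, which include the first part of the main theorem.

## 2. Nonredundant dynamical sampling in $\ell^2(\mathbb Z^d)$

Fix $d\ge1$ and $m,N\ge2$. Let $Af=a*f$, where $\hat a(\xi)=\sum_k a(k)e^{-2\pi ik\cdot\xi}$ belongs to $L^\infty(\mathbb T^d)$. We write $\hat a\in H^s$ if $\sum_k(1+|k|)^{2s}|a(k)|^2<\infty$. For $\Gamma\subset\mathbb Z^d\times\{0,\dots,N-1\}$, put
$$\mathbf A_\Gamma f=\big((A^tf)(x)\big)_{(x,t)\in\Gamma},\qquad \Gamma_t=\{x:(x,t)\in\Gamma\}.$$

We call $\Gamma$ *stable* if $\mathbf A_\Gamma$ is bounded below. We call it *exact* if $\mathbf A_\Gamma$ is an isomorphism onto $\ell^2(\Gamma)$, that is, if $\{(A^*)^te_x\}_{(x,t)\in\Gamma}$ is a Riesz basis. Let
$$\Lambda=m\mathbb Z^d\times\{0,\dots,N-1\},\qquad \mathbf A=\mathbf A_\Lambda,\qquad \Lambda_\Omega=\Lambda\cup(\Omega\times\{0\}).$$
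A set $\Omega\subset\mathbb Z^d$ is *stabilizing* if $\Lambda_\Omega$ is stable. Its lower and upper Beurling densities are denoted by $D^-(\Omega)$ and $D^+(\Omega)$.

As in [3], consider the Vandermonde matrix
$$\mathcal A_m(\xi)=\Big(\hat a\big(\tfrac{\xi+l}{m}\big)^t\Big)_{0\le t<N,\ l\in\{0,\dots,m-1\}^d}.$$
Its normalized mean nullity is
$$\kappa=m^{-d}\int_{[0,1)^d}\dim\ker\mathcal A_m(\xi)\,d\xi .$$

**Theorem 2.1.**

1. *Let $\hat a\in L^\infty$. Every stabilizing set satisfies $D^-(\Omega)\ge\kappa$. For every $\varepsilon>0$ there is one with $D^+(\Omega)<\kappa+\varepsilon$.*
2. *Suppose that $\hat a\in H^s$ for some $s>d/2$, or that $d=1$ and $\hat a$ is continuous and of bounded variation. For every $\varepsilon>0$ there is a periodic set $\Omega$ of density less than $\kappa+\varepsilon$ such that $\Lambda_\Omega$ contains a periodic exact set.*
3. *For every $\varepsilon>0$ there is a complex-valued $\hat a\in L^\infty\cap H^{d/2}$ such that $\mathcal A_m(\xi)$ has full rank almost everywhere, but every exact set $\Gamma\subset\mathbb Z^d\times\{0,\dots,N-1\}$, periodic or not, satisfies $D^-(\Gamma_0)\ge1-\varepsilon$.*

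Take $N=m^d$. Part 1 says that arbitrarily sparse extra samples suffice exactly when $\det\mathcal A_m\ne0$ almost everywhere. For such symbols with the regularity of part 2, an arbitrarily small proportion of the lattice samples can be exchanged, one for one, to produce a Riesz basis. This applies to every kernel in [3, Theorem 2.4], since those symbols are continuous and of bounded variation. For the symbol in part 3, arbitrarily sparse extra samples still give stability, but a nonredundant scheme must measure nearly all of $f$ directly.

**Corollary 2.2.** *Suppose that $a$ decays exponentially and $N\ge m^d$. Then parts 1 and 2 hold with $\kappa=1-1/n$, where $n$ is the index of the subgroup generated by $\operatorname{supp}a$ and $m\mathbb Z^d$. In particular, if $\operatorname{supp}a$ generates $\mathbb Z^d$, taking $m$ large and $N=m^d$ gives exact sets whose sensors have arbitrarily small density.*

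*Remark 2.1.* Part 2 does not assert an optimal condition number for the exact sets. We do not know whether it holds for all continuous symbols.

### 2.1. Bandlimited signals

Restriction to $\mathbb Z^d$ identifies the functions in $L^2(\mathbb R^d)$ with spectrum in $[-\frac12,\frac12]^d$ with $\ell^2(\mathbb Z^d)$. A Fourier multiplier becomes the symbol obtained by restricting it to this cube and extending periodically, as in [3, Section 2.1]. For the heat flow this symbol lies in $H^s$ for all $s<3/2$. Part 2 therefore applies to bandlimited diffusion on the line and in the plane.

### 2.2. Proofs for Section 2

Part 1 of Theorem 2.1 is proved in Section 3. We begin with notation used in both sections.

For $L\in m\mathbb N$, the map
$$(G_Lf)(\xi)=L^{-d/2}\Big(\hat f\big(\tfrac{\xi+l}L\big)\Big)_{l\in\{0,\dots,L-1\}^d},\qquad \xi\in[0,1)^d,$$
is unitary. By Poisson summation, the Fourier transform of $j\mapsto(A^tf)(x+Lj)$ is
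$$e^{2\pi ix\cdot\xi/L}\sum_l L^{-d/2}e^{2\pi ix\cdot l/L}\,\hat a\big(\tfrac{\xi+l}L\big)^t\,(G_Lf)_l(\xi).\tag{2.1}$$
Thus $G_m$ turns $\mathbf H=\mathbf A^*\mathbf A$ into multiplication by $m^{-d}\mathcal A_m^*\mathcal A_m$. Let $\sigma$ be the normalized eigenvalue counting measure of this matrix, averaged over $\xi$. Then $\sigma(\{0\})=\kappa$, and
$$\tau(b):=\int\frac b{b+\lambda}\,d\sigma(\lambda)\longrightarrow\kappa\qquad(b\downarrow0).$$

Call a cube $Q$ *aligned* if it is a union of cells $mj+\{0,\dots,m-1\}^d$, and let $P_Q$ be its coordinate projection. As $x$ runs over a cell, the vectors $(G_me_x)(\xi)$ form an orthonormal basis. Hence, for aligned $Q$ and continuous $h$,
$$\operatorname{tr}P_Qh(\mathbf H)P_Q=|Q|\int h\,d\sigma.\tag{2.2}$$

The first lemma is a standard form of Szegő's theorem.

**Lemma 2.3.** *As the aligned cube $Q$ grows, the normalized eigenvalue counting measure of the compression $\mathbf H_Q$ of $\mathbf H$ to $\ell^2(Q)$ converges weakly to $\sigma$.*

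*Proof.* The columns of the self-adjoint operator $\mathbf H$ are translates of finitely many $\ell^2$ sequences, so $\|[\mathbf H,P_Q]\|_{HS}^2=o(|Q|)$. By the Cauchy–Schwarz inequality, $\operatorname{tr}\mathbf H_Q^k=\operatorname{tr}P_Q\mathbf H^kP_Q+o(|Q|)$ for each $k$. By (2.2), all moments converge. ∎

The next lemma finds one set of rows that is a basis for every matrix in a family. Its constants do not depend on the size of the matrices.

Let $F$ have $q$ columns and satisfy $F^*F\ge c^2I$ with $c>0$, and put $F^\dagger=(F^*F)^{-1}F^*$. Choose a set $S$ of $q$ rows with probability
$$\mathbb P(S)=|\det F_S|^2/\det F^*F.$$
The Cauchy–Binet formula shows that this is a probability measure and that $\mathbb P(i\in S)=(FF^\dagger)_{ii}$. Given a family of matrices $T(\xi)$, call $S$ *bad* if $(F+T(\xi))_S$ is singular for some $\xi$.

**Lemma 2.4.**

(a) *If $T(\xi)=\sum_jT_je^{-2\pi ij\cdot\xi}$ and $\theta=5c^{-1}\sum_j\|T_j\|_{HS}<1$, then $\mathbb P(S\text{ is bad})\le\theta^2/(1-\theta)^2$.*

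(b) *Let $T$ be a continuous path on $[0,1]$ of Hilbert–Schmidt length $\ell$, with $T(0)=0$ and $\rho=\sup\|T(\xi)\|_{HS}\le c/10$. Then $\mathbb P(S\text{ is bad})\le800\rho\ell/c^2$.*

*Proof.* Define an entire function $v=(v_S)_S$ with values in a Euclidean space by
$$v_S(T)=e^{-\operatorname{tr}F^\dagger T}\,\frac{\det(F+T)_S}{\sqrt{\det F^*F}}.$$
Put $w(\xi)=v(T(\xi))-v(0)$. Since $|v_S(0)|^2=\mathbb P(S)$,
$$\mathbb P(S\text{ is bad})\le\sum_S\sup_\xi|w_S(\xi)|^2.\tag{2.3}$$

Let $R=(F^*F)^{-1/2}$ and $Y=R(F+T)^*(F+T)R$. The Cauchy–Binet formula and the inequality $\det Y\le e^{\operatorname{tr}(Y-I)}$ give
$$\|v(T)\|^2=e^{-2\operatorname{Re}\operatorname{tr}F^\dagger T}\det Y\le e^{\|TR\|_{HS}^2}\le e^{\|T\|_{HS}^2/c^2}.$$

Write $v(T)=v(0)+\sum_{k\ge1}V_k(T,\dots,T)$, with $V_k$ symmetric and $k$-linear. For $X_i$ of Hilbert–Schmidt norm one, the coefficient of $z_1\cdots z_k$ in $v(\sum z_iX_i)$ is $k!\,V_k(X_1,\dots,X_k)$. Cauchy's estimate on $|z_i|=c/k$ yields
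$$\|V_k\|\le e^{1/2}\frac{k^k}{k!\,c^k}\le(5/c)^k.$$

In case (a),
$$\sup_\xi|w_S(\xi)|\le\sum_{k\ge1}\sum_{j_1,\dots,j_k}|V_k(T_{j_1},\dots,T_{j_k})_S|.$$
By Minkowski's inequality, the right side has $\ell^2$ norm in $S$ at most $\sum_{k\ge1}\theta^k$. Now use (2.3).

In case (b), the bounds on $V_k$ show that $v$ is Lipschitz with constant $20/c$ on the ball of radius $c/10$. Choose a partition $(\xi_i)$ of $[0,1]$ that contains a maximum point of each $|w_S|$. Since $w(0)=0$, the right side of (2.3) is at most
$$\sum_i\sum_S\Big||w_S(\xi_i)|^2-|w_S(\xi_{i-1})|^2\Big|\le2\sup\|w\|\sum_i\|w(\xi_i)-w(\xi_{i-1})\|\le\frac{800\rho\ell}{c^2}.\qquad∎$$

**Proof of Theorem 2.1, part 2.** Fix $b>0$ with $\tau(b)<\kappa+\varepsilon/3$.

*The Sobolev case.* Since $H^s$ is an algebra, the kernel $a_t$ of $A^t$ has its Fourier transform in $H^s$. Fix an integer $k\ge3$ with $2d/k<\varepsilon/3$. For $w\in m\mathbb N$, put
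$$L=kw,\qquad Q=\{0,\dots,L-1\}^d,\qquad Q'=\{w,\dots,L-w-1\}^d.$$
We shall measure $f$ directly on $(Q\setminus Q')+L\mathbb Z^d$, a set of density at most $2d/k$.

On signals supported in $Q'+L\mathbb Z^d$, the operator $\mathbf A$ is a block convolution with blocks
$$M_j=\big(a_t(x-y+Lj)\big)_{(x,t),\,y},\qquad (x,t)\in\Lambda,\ x\in Q,\ y\in Q'.$$
For $j\ne0$ we have $|x-y+Lj|_\infty\ge w|j|_\infty$. For fixed $y$, the map $(x,j)\mapsto x-y+Lj$ is injective. Therefore
$$\sum_{j\ne0}|j|_\infty^{2s}\|M_j\|_{HS}^2\le CL^dw^{-2s}\longrightarrow0\qquad(w\to\infty).$$
Since $2s>d$, the Cauchy–Schwarz inequality gives $\sum_{j\ne0}\|M_j\|_{HS}\to0$.

Apply Lemma 2.4(a), with $c=\sqrt b$, to
$$F=\begin{pmatrix}\sqrt b\,I\\ M_0\end{pmatrix},\qquad T(\xi)=\sum_{j\ne0}\begin{pmatrix}0\\ M_j\end{pmatrix}e^{-2\pi ij\cdot\xi}.$$
The probability that $S$ is bad tends to zero.

The upper rows represent initial samples on $Q'$. Since $\mathbf H_{Q'}=\sum_jM_j^*M_j$, we have $\|\mathbf H_{Q'}-M_0^*M_0\|\to0$. By Lemma 2.3, the expected number of upper rows in $S$ is
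$$\operatorname{tr}b(b+M_0^*M_0)^{-1}=(\tau(b)+o(1))|Q'|.$$
By Markov's inequality, the probability of having at most $(\tau(b)+\varepsilon/3)|Q'|$ upper rows stays bounded away from zero. For large $w$, some such $S$ is not bad.

For this $S$, the continuous square matrix $(F+T(\xi))_S$ is invertible on $\mathbb T^d$. The samples in $S$, repeated with period $L$, therefore define an isomorphism on $\ell^2(Q'+L\mathbb Z^d)$. Together with the direct measurements they define a block triangular isomorphism on $\ell^2(\mathbb Z^d)$. By surjectivity no sample occurs twice, and removing the weights $\sqrt b$ preserves invertibility. The extra samples have density at most $\tau(b)+\varepsilon/3+2d/k<\kappa+\varepsilon$.

*The case of bounded variation.* For $L\in m\mathbb N$ and $\xi\in[0,1]$, let $F(\xi)$ have the upper rows
$$\sqrt{b/L}\,\big(e^{2\pi ixl/L}\big)_{l=0}^{L-1},\qquad 0\le x<L,$$
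and the lower rows
$$L^{-1/2}\Big(e^{2\pi ixl/L}\hat a\big(\tfrac{\xi+l}L\big)^t\Big)_{l=0}^{L-1},\qquad (x,t)\in\Lambda,\ 0\le x<L.$$
By (2.1), these rows represent the weighted initial samples and the lattice samples, up to unimodular factors. Thus $F^*F$ represents $b+\mathbf H$. With $C$ independent of $L$,
$$\|F(\xi)-F(\xi')\|_{HS}^2\le C\sum_l\Big|\hat a\big(\tfrac{\xi+l}L\big)-\hat a\big(\tfrac{\xi'+l}L\big)\Big|^2.$$

Hence $T(\xi)=F(\xi)-F(0)$ has length at most $\sqrt C\operatorname{Var}\hat a$. It also satisfies $\rho^2\le C\,\omega(1/L)\operatorname{Var}\hat a\to0$, where $\omega$ is the modulus of continuity of $\hat a$. By Lemma 2.4(b), applied to $F(0)$, the probability that $S$ is bad tends to zero.

The expected number of upper rows is the value at $\xi=0$ of $\operatorname{tr}b(F(\xi)^*F(\xi))^{-1}$. This function has integral $L\tau(b)$ by (2.2). Its oscillation is $o(L)$, because $\rho\to0$ and $b\le F^*F\le b+\|\mathbf H\|$. Markov's inequality again gives, for large $L$, a set $S$ that is not bad and has at most $(\tau(b)+\varepsilon/3)L$ upper rows. Its periodic repetition is exact. ∎

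**Proof of Corollary 2.2.** The symbol is real analytic. Hence $\hat a(\cdot+l/m)-\hat a$ is either nonzero almost everywhere or identically zero. The latter occurs exactly when $l\cdot k\in m\mathbb Z$ for all $k\in\operatorname{supp}a$. Such $l$ form a group of order $n$ modulo $m\mathbb Z^d$. Thus $\mathcal A_m(\xi)$ has rank $m^d/n$ almost everywhere. ∎

**Proof of Theorem 2.1, part 3.** We use Baire's theorem in
$$\mathcal B=\{\phi\in H^{d/2}:\|\phi\|_\infty\le1\},$$
which is complete in the $H^{d/2}$ metric. Fejér means show that trigonometric polynomials are dense in $\mathcal B$. A superscript will indicate the symbol in use.

*Step 1. Reduction.* The sets $\Gamma$ form a compact space in the product topology, on which $\mathbb Z^d$ acts by spatial translation. Let $p_t(\Gamma)$ be the indicator of $0\in\Gamma_t$.

For $c>0$, let $Y_c(\phi)$ consist of the sets $\Gamma$ for which $\mathbf A_\Gamma^\phi$ and its adjoint are both bounded below by $c$. Extended by zero off $\Gamma$, these operators are strongly continuous in $(\phi,\Gamma)$. Thus $Y_c(\phi)$ is translation invariant, and the relation $\Gamma\in Y_c(\phi)$ is closed.

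Let $\mathcal F_c$ be the set of $\phi\in\mathcal B$ for which some invariant probability measure $\mu$ on $Y_c(\phi)$ satisfies
$$\int p_0\,d\mu\le1-(N-1)\|\phi\|_{L^1}-c.\tag{2.4}$$
It is closed, by weak compactness of probability measures. Steps 2–5 show that it is nowhere dense. Assume this for the moment.

For $l\notin m\mathbb Z^d$, consider also the set of $\phi$ with $|\{\xi:\phi(\xi+l/m)=\phi(\xi)\}|\ge c$. It is closed, as one sees by passing to almost everywhere convergent subsequences. It is nowhere dense, because every trigonometric polynomial in it is $l/m$-periodic.

By Baire's theorem, there is $\phi\in\mathcal B$ with $(N-1)\|\phi\|_{L^1}<\varepsilon$ that avoids all these sets for $c=1,\frac12,\frac13,\dots$. For $\hat a=\phi$, the matrix $\mathcal A_m$ has distinct nodes almost everywhere.

Suppose that an exact set $\Gamma$ had $D^-(\Gamma_0)<1-\varepsilon$. Average the point masses at $\Gamma-x$ over cubes that realize this lower density. A weak limit is an invariant measure on $Y_c(\phi)$ satisfying (2.4) for small $c$. This contradicts the choice of $\phi$.

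*Step 2. A Fourier transform for random sampling sets.* Let $\mu$ be an invariant probability measure on $Y_c(\phi)$, and take $\phi$ Borel. The operators $(U_xu)(\Gamma)=u(\Gamma-x)$ on $L^2(\mu)$ have a spectral representation $U_x=\int_{\mathbb T^d}e^{2\pi ix\cdot\theta}\,dE(\theta)$. Define
$$B_\xi^\phi:L^2(\mu)\to\bigoplus_{t<N}p_tL^2(\mu),\qquad B_\xi^\phi u=\Big(p_t\int\phi(\xi+\theta)^t\,dE(\theta)\,u\Big)_{t<N}.$$
In particular, $B_\xi^\phi1=(\phi(\xi)^tp_t)_t$.

The formula
$$(\mathcal Uf)(\xi)(\Gamma)=\sum_xe^{-2\pi ix\cdot\xi}f(\Gamma+x,x)$$
defines a unitary map from $L^2(\mu;\ell^2(\mathbb Z^d))$ onto $L^2(\mathbb T^d;L^2(\mu))$. It turns multiplication by $1_{\Gamma_t}(x)$ into multiplication by $p_t$. It turns the shift $f(\Gamma,x)\mapsto f(\Gamma,x-k)$ into $e^{-2\pi ik\cdot\xi}U_{-k}$.

By the functional calculus, $\mathcal U$ therefore turns the direct integral of the $\mathbf A_\Gamma^\phi$ into that of the $B_\xi^\phi$. Consequently,
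$$B_\xi^\phi\text{ is invertible and }\|(B_\xi^\phi)^{-1}\|\le1/c\quad\text{for almost every }\xi.\tag{2.5}$$
If $\phi$ is continuous, then $B_\xi^\phi$ is norm continuous in $\xi$, and (2.5) holds for every $\xi$.

*Step 3. A solution of mean zero.* In the setting of Step 2, suppose that $\phi$ is continuous and $\int p_0\,d\mu<1-(N-1)\|\phi\|_{L^1}$. We claim that there are $\xi_*\in\mathbb T^d$, $|\zeta_*|\le1$ and $u\in L^2(\mu)$ with
$$B_{\xi_*}^\phi u=(\zeta_*^tp_t)_t,\qquad\langle u,1\rangle=0.\tag{2.6}$$

Define a polynomial in $\zeta$ by
$$q_\xi(\zeta)=\big\langle(B_\xi^\phi)^{-1}(\zeta^tp_t)_t,\,1\big\rangle=\sum_{t<N}g_t(\xi)\zeta^t.$$
It satisfies $q_\xi(\phi(\xi))=1$.

Let $R_t(\Gamma)$ send $e_x$ to $\mathbf A_\Gamma^{-1}e_{(x,t)}$ if $x\in\Gamma_t$, and to zero otherwise. Then $(A^tR_t)_{00}=p_t$. Invariance of $\mu$ gives $\int(R_t)_{x,0}\,d\mu=\int(R_t)_{0,-x}\,d\mu$. Since $\mathcal U$ maps the constant field $e_0$ to $1$, it follows that
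$$\int p_t\,d\mu=\int(A^tR_t)_{00}\,d\mu=\int(R_tA^t)_{00}\,d\mu=\int g_t(\xi)\phi(\xi)^t\,d\xi.$$
These nonnegative numbers sum to one, so
$$1-\int p_0\,d\mu\le\sum_tt\int p_t\,d\mu=\int\operatorname{Re}\frac{\phi(\xi)\,q_\xi'(\phi(\xi))}{q_\xi(\phi(\xi))}\,d\xi.$$

For $|z|\le1<|\zeta|$ we have $\operatorname{Re}\frac z{z-\zeta}\le\frac{|z|}{|z|+|\zeta|}\le|z|$. If no $q_\xi$ had a root in the closed unit disk, the last integral would thus be at most $(N-1)\|\phi\|_{L^1}$, contrary to our assumption. Such a root gives (2.6).

*Step 4. Localization.* Let $\phi\in\mathcal B$ be a trigonometric polynomial. We claim that $Y_c(\psi)\subset Y_{c/2}(\phi)$ for all $\psi\in\mathcal B$ sufficiently close to $\phi$.

Let $V,V'$ be $\mathbf A_\Gamma^\phi,\mathbf A_\Gamma^\psi$, or their adjoints, with $\Gamma\in Y_c(\psi)$. Let $\chi_y$ be $L^{-d/2}$ times the indicator of $y+\{0,\dots,L-1\}^d$, so that $\sum_y\chi_y^2=1$.

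For the shift $T_k$ we have $\sum_y\|[T_k,\chi_y]f\|^2=\|\chi_0-T_k\chi_0\|^2\|f\|^2$. Since $V$ involves finitely many shifts,
$$\sum_y\|[V,\chi_y]f\|^2\le CL^{-1}\|f\|^2.$$
The spatial Fourier transform of $\chi_yf$ is bounded by $L^{d/2}\|\chi_yf\|$. Hence
$$\|(V'-V)\chi_yf\|\le CL^{d/2}\|\psi-\phi\|_{L^2}\|\chi_yf\|.$$
The constants do not depend on $\Gamma$. We obtain
$$c\|f\|\le\Big(\sum_y\|V'\chi_yf\|^2\Big)^{1/2}\le\|Vf\|+C\big(L^{-1/2}+L^{d/2}\|\psi-\phi\|_{L^2}\big)\|f\|.$$
Choose $L$ large, and then $\psi$ close to $\phi$. This proves the claim.

*Step 5. The perturbation.* Fix $c$ and a trigonometric polynomial $\phi\in\mathcal B$. We construct $\psi\notin\mathcal F_c$ arbitrarily close to $\phi$.

Let $\eta>0$. Choose finitely many pairs $(\xi_i,\zeta_i)\in\mathbb T^d\times\overline{\mathbb D}$ such that:

- every point of $\mathbb T^d\times\overline{\mathbb D}$ is within distance $\eta$ of at least $\eta^{-2}$ pairs;
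- the differences $\xi_j-\xi_i$, $i\ne j$, are nonzero and pairwise distinct.

Choose pairwise disjoint closed balls $D_{i,k}\subset\mathbb T^d\setminus\{0\}$, $k\ge1$, that shrink to $0$ as $k\to\infty$. Put
$$W=\bigcup_i\Big(\xi_i+\Big(\{0\}\cup\bigcup_kD_{i,k}\Big)\Big).$$
This set is closed. If all the balls lie close enough to $0$, then the balls $\xi_i+D_{i,k}$ are disjoint and
$$(W-\xi_i)\cap(W-\xi_j)=\{0\}\qquad(i\ne j).\tag{2.7}$$

Each $D_{i,k}$ supports a smooth function $0\le h_{i,k}\le1$ that equals $1$ on a smaller ball and has arbitrarily small $H^{d/2}$ norm. Indeed, the shrinking dilates of a fixed bump are bounded in $H^{d/2}$ and tend to zero weakly. By Mazur's lemma, suitable convex combinations tend to zero in norm. Therefore
$$\psi(\xi)=\phi(\xi)+\sum_{i,k}h_{i,k}(\xi-\xi_i)\big(\zeta_i-\phi(\xi)\big)$$
belongs to $\mathcal B$ and can be made as close to $\phi$ as we wish. It equals $\phi$ off $W$. Every neighborhood of $\xi_i$ contains a ball on which $\psi=\zeta_i$.

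Suppose that $\psi\in\mathcal F_c$. The minimum of $\int p_0\,d\mu$ over invariant probability measures on $Y_c(\psi)$ is attained at an extreme point, so we may take $\mu$ ergodic. For $\psi$ close enough to $\phi$, Step 4 shows that $\mu$ is carried by $Y_{c/2}(\phi)$, and (2.4) gives the hypothesis of Step 3. We obtain (2.6) with $\|u\|\le2\sqrt N/c$.

By ergodicity, the spectral measure $\nu=\langle E(\cdot)u,u\rangle$ has no atom at $0$. By (2.7), some pair $(\xi_i,\zeta_i)$ within $\eta$ of $(\xi_*,\zeta_*)$ satisfies $\nu(W-\xi_i)\le\eta^2\|u\|^2$. Since $W$ is closed,
$$\nu(W-\xi)\le\eta^2(\|u\|^2+1)$$
for all $\xi$ near $\xi_i$. Choose such a $\xi$, within $\eta$ of $\xi_i$, at which $\psi(\xi)=\zeta_i$ and (2.5) holds for $\psi$. Then
$$B_\xi^\psi(1-u)=\big((\zeta_i^t-\zeta_*^t)p_t\big)_t+(B_{\xi_*}^\phi-B_\xi^\phi)u+(B_\xi^\phi-B_\xi^\psi)u.$$
The first two terms have norm $O(\eta)$, and the third has norm at most $2\sqrt{N\nu(W-\xi)}$. Since $u\perp1$,
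$$c\le c\|1-u\|\le\|B_\xi^\psi(1-u)\|\le C\eta,$$
where $C$ depends only on $\phi$, $c$ and $N$. Choosing $\eta<c/C$ at the outset gives a contradiction. Thus $\mathcal F_c$ is nowhere dense. ∎

## 3. Stability under additive noise

Let $\mathcal N(\Omega)\in(0,\infty]$ be the least constant such that
$$\|f\|^2\le\mathcal N(\Omega)^2\big(\|\mathbf Af\|^2+\|f|_\Omega\|^2\big),\qquad f\in\ell^2(\mathbb Z^d).$$
It is finite exactly when $\Omega$ is stabilizing. In that case it is the largest factor by which least squares recovery amplifies noise in the samples.

**Theorem 3.1.** *Let $\hat a\in L^\infty(\mathbb T^d)$.*

(a) *Every stabilizing set satisfies $D^-(\Omega)\ge\sigma\big([0,\mathcal N(\Omega)^{-2})\big)$.*

(b) *Let $L\in m\mathbb N$, let $r$ be an integer with $2\le r<L^d$, and let $b>0$. Suppose that*
$$\lambda:=b\Big(\frac{r-1}{L^d\,\tau(b)}-1\Big)>0.$$
*Then there is a set $\Omega$ with exactly $r$ points in every cube $Lj+\{0,\dots,L-1\}^d$ such that*
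$$\mathcal N(\Omega)\le1+(1+\|\mathbf A\|)\lambda^{-1/2}.$$

**Corollary 3.2.** *If $\sigma([0,u^2])\asymp u^\gamma$ as $u\to0$, where $0<\gamma<2$, then*
$$\inf\{\mathcal N(\Omega):D^+(\Omega)\le\delta\}\asymp\delta^{-1/\gamma}\qquad(\delta\to0).$$

For the kernels of [3, Theorem 2.4], all stabilizing sets can be described. For $\Omega\subset\mathbb Z$, let $g(\Omega)\le\infty$ be the least $g$ such that any $g$ consecutive integers meet each of the sets
$$\Omega\cap\big(\{c,-c\}+2m\mathbb Z\big),\qquad c=1,\dots,m-1.$$

**Theorem 3.3.** *Let $d=1$ and $N=m$. Suppose that $\hat a$ is real, even, continuous, and strictly decreasing on $[0,\frac12]$. Then $\Omega$ is stabilizing if and only if $g(\Omega)<\infty$. If, in addition, $\hat a\in C^1(0,\frac12)$ and $\hat a'<0$ there, then $\mathcal N(\Omega)\asymp g(\Omega)$, with constants depending only on $a$ and $m$.*

*Remark 3.1.* For fixed $m$, the $mn$-periodic sets used for these kernels in [3] have $g(\Omega)\asymp n$. Under the derivative hypothesis, their noise amplification is therefore of order $n$. The upper bound in [3, Corollary 3.3], which assumes the same hypothesis, grows at least like $n^{m-1/2}$.

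### 3.1. Proofs of the theorems

A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. We use three standard facts from the interlacing method; see [15].

- If $K$ is Hermitian, then $\det(K+\operatorname{diag}y)$ is stable.
- Differentiating in a direction with nonnegative coordinates, identifying variables, or fixing variables at real values turns a stable polynomial into a stable one or into zero.
- Suppose that finitely many polynomials have the same positive degree and positive leading coefficients, and that all their convex combinations are real-rooted. Then one of them has largest root at most that of their sum.

**Lemma 3.4.** *Let $K$ be a positive definite matrix indexed by disjoint sets $Q_1,\dots,Q_J$, each with more than $r\ge2$ elements. Suppose that $\operatorname{tr}(P_{Q_j}K^{-1})\le\beta$ for all $j$. Then one can delete $r$ indices from each $Q_j$ so that the remaining principal submatrix is at least $\frac{r-1}\beta I$.*

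*Proof.* Fix $0<h<1/\beta$ and put $w=(r-1)h$. Call a polynomial $u$ *good at $x$* if its leading coefficient is positive, its roots are real and less than $x$, and $u'(x)\le\beta u(x)$.

We first recall the one-variable barrier estimate: if a nonconstant $u$ is good at $x$, then $u'$ is good at $x-h$. Let $x_k$ be the roots of $u$, and put $y_k=1/(x-x_k)$ and $\Phi=\sum y_k\le\beta$. Since $hy_k<1$, all roots of $u$ and $u'$ are less than $x-h$. Put $\tilde y_k=y_k/(1-hy_k)$ and $S_p=\sum\tilde y_k^p$. Then
$$\Phi S_2-S_1\sum_ky_k\tilde y_k=h\sum_{k<l}\tilde y_k\tilde y_l(y_k-y_l)(\tilde y_k-\tilde y_l)\ge0.$$
Hence $S_1-\Phi=h\sum y_k\tilde y_k\le S_2/S_1$. Thus $(u''/u')(x-h)=S_1-S_2/S_1\le\beta$, as required.

Now let
$$q_0(z)=\det\Big(K+\sum_jz_jP_{Q_j}\Big),\qquad q_j=\partial_j^rq_{j-1}.$$
Let $Z_j$ be the set of real $z$ with $z_i\ge-w$ for $i\le j$ and $z_i\ge0$ for $i>j$. We prove by induction on $j$, for all admissible $K$ at once, that
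$$q_j>0\quad\text{and}\quad\partial_iq_j\le\beta q_j\ \ (i>j)\qquad\text{on }Z_j.\tag{3.1}$$
For $j=0$ this follows from $(K+\sum z_jP_{Q_j})^{-1}\le K^{-1}$.

Fix $z\in Z_{j-1}$ and put $u(t)=q_{j-1}(z+te_j)$. The coefficient of $t^{|Q_j|}$ is the corresponding value of $q_{j-1}$ for the matrix with $Q_j$ deleted. That matrix is admissible, since the inverse of a compression of $K$ is at most the compression of $K^{-1}$. So this coefficient is positive.

By stability and the induction hypothesis, $u$ is good at $0$. Thus $u^{(r-1)}$ is nonconstant and good at $-w$, which gives $u^{(r)}(-w)>0$.

For $i>j$, put $v(t)=\partial_iq_{j-1}(z+te_j)$. Stability implies $\operatorname{Im}(v/u)\le0$ for $\operatorname{Im}t>0$, and $\deg v\le\deg u$. Hence
$$\frac{v(t)}{u(t)}=c_0+\sum_k\frac{c_k}{t+\rho_k},\qquad c_k\ge0\ \ (k\ge1),$$
where the $-\rho_k<0$ are the distinct roots of $u$. With $u_k=u/(t+\rho_k)$, this becomes
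$$\frac{v(0)}{u(0)}u(t)-v(t)=\sum_k\frac{c_k}{\rho_k}\,t\,u_k(t).$$
Each $u_k$ is good at $0$, so $u_k^{(r-1)}$ is good at $-w$. Therefore
$$(tu_k)^{(r)}(-w)=r\,u_k^{(r-1)}(-w)-w\,u_k^{(r)}(-w)\ge(r-w\beta)\,u_k^{(r-1)}(-w)\ge0.$$
Since $v(0)\le\beta u(0)$, we get $v^{(r)}(-w)\le\beta u^{(r)}(-w)$. This proves (3.1).

In particular, all roots of $q_J(t,\dots,t)$ are less than $-w$. This polynomial is obtained from
$$\prod_j\Big(\sum_{x\in Q_j}\partial_{y_x}\Big)^r\det(K+\operatorname{diag}y)$$
by setting every $y_x=t$.

Replace the $rJ$ sums, one at a time, by single derivatives. At each step the nonzero candidates have the same degree and positive leading coefficients, and their convex combinations are real-rooted. We can therefore choose a nonzero candidate without increasing the largest root.

The determinant is affine in each $y_x$, so the chosen indices are distinct. The final polynomial is $\det(K'+tI)$, where $K'$ is the remaining principal submatrix. Thus $K'\ge wI$. There are finitely many choices of $K'$, so we may let $h\uparrow1/\beta$. ∎

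#### 3.1.1. Proof of Theorem 3.1 and its consequences

For (a), let $Q$ be an aligned cube. The form of $\mathbf H_Q$ is at least $\mathcal N(\Omega)^{-2}$ on $\ell^2(Q\setminus\Omega)$. Hence $\mathbf H_Q$ has at most $|Q\cap\Omega|$ eigenvalues below this number. Aligned cubes of equal size give unitarily equivalent compressions, so Lemma 2.3 proves (a).

For (b), let $K$ be the compression of $\mathbf H+b$ to a finite union of the given cubes. By (2.2) and the inequality for inverses of compressions, Lemma 3.4 applies with $\beta=L^d\tau(b)/b$.

Exhaust $\mathbb Z^d$ by such unions, and pass to a subsequence along which the selection in each cube is eventually constant. The resulting set $\Omega$ satisfies $\|\mathbf Af\|^2\ge\lambda\|f\|^2$ for finitely supported $f$ vanishing on $\Omega$, and hence for all $f$ vanishing on $\Omega$. For general $f$ it follows that
$$\|f\|\le\|f|_\Omega\|+\lambda^{-1/2}\big(\|\mathbf Af\|+\|\mathbf A\|\,\|f|_\Omega\|\big).$$
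This proves (b).

To obtain part 1 of Theorem 2.1, note that (a) gives $D^-(\Omega)\ge\sigma(\{0\})=\kappa$. Also $\kappa<1$. We can thus choose $b$ small, and then $L$ and $r$, so that
$$\tau(b)<(r-1)L^{-d}<rL^{-d}<\min(1,\kappa+\varepsilon).$$
Now apply (b).

The lower bound in Corollary 3.2 follows from (a). For the upper bound, a dyadic decomposition gives $\tau(b)\le Cb^{\gamma/2}$. Take $r=2$, the least $L\in m\mathbb N$ with $2L^{-d}\le\delta$, and $b$ with $Cb^{\gamma/2}=L^{-d}/2$. Then $\lambda\ge b\asymp\delta^{2/\gamma}$. ∎

#### 3.1.2. Proof of Theorem 3.3

Write $\mathbf f(j)=(f(2mj+c))_{c=0}^{2m-1}$. By (2.1),
$$\|\mathbf Af\|^2=\int_{-1/2}^{1/2}\|M(\xi)\hat{\mathbf f}(\xi)\|^2d\xi,\qquad M(\xi)=m^{-1/2}\Big(\mathcal A_m\big(\tfrac\xi2\big)\oplus\mathcal A_m\big(\tfrac{\xi+1}2\big)\Big)V(\xi).$$
Here $V(\xi)$ is unitary and smooth in $\xi$, and $V(0)$ is the Fourier transform on $\mathbb Z_{2m}$ with the even frequencies listed first.

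Two Vandermonde nodes agree only when their frequencies are opposite. Hence $M(\xi)$ is invertible for $\xi\ne0$, and $\ker M(0)$ is the space $\mathcal O$ of odd vectors on $\mathbb Z_{2m}$. Let $\Pi$ be the orthogonal projection onto $\mathcal O^\perp$, and set
$$\mathcal E(f)=\|\mathbf f(\cdot+1)-\mathbf f\|+\|\Pi\mathbf f\|.$$

On the compact set $|\xi|\le\frac12$, $\|v\|=1$, the continuous functions $\|M(\xi)v\|$ and $|\xi|+\|\Pi v\|$ have the same zeros. Therefore, for every $\varepsilon>0$,
$$\mathcal E(f)\le\varepsilon\|f\|+C_\varepsilon\|\mathbf Af\|,\qquad\|\mathbf Af\|\le\varepsilon\|f\|+C_\varepsilon\mathcal E(f).\tag{3.2}$$

Under the derivative hypothesis, (3.2) also holds with $\varepsilon=0$. This follows by combining three estimates.

- $\|M(\xi)\Pi v\|\asymp\|\Pi v\|$, by compactness.
- $\|M(\xi)(I-\Pi)v\|\le C|\xi|\,\|v\|$. Odd vectors have no component at the frequencies $0$ and $\frac12$, and $\hat a$ is Lipschitz near the other frequencies $k/(2m)$.
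- $\|M(\xi)^{-1}\|\le C/|\xi|$. The rows of an inverse Vandermonde matrix are the coefficients of the Lagrange polynomials. Near $\xi=0$, each denominator has at most one small factor, and this factor is comparable to $|\xi|$.

Suppose that $g=g(\Omega)<\infty$. For $1\le c<m$, put $u_c=\frac12(\mathbf f_c-\mathbf f_{2m-c})$. Every interval $I$ of $g$ integers contains a $j$ for which one of the points $x=2mj+c$ and $x=2mj+2m-c$ lies in $\Omega$. For this $j$,
$$|u_c(j)|\le|f(x)|+\|\Pi\mathbf f(j)\|,\qquad\|u_c\|_{\ell^2(I)}\le\sqrt g\,|u_c(j)|+g\,\|u_c(\cdot+1)-u_c\|_{\ell^2(I)}.$$
Summing squares over $c$ and over a partition of $\mathbb Z$ into such intervals gives
$$\|f\|\le Cg\big(\mathcal E(f)+\|f|_\Omega\|\big).$$
By (3.2), $\Omega$ is stabilizing. Under the derivative hypothesis we also get $\mathcal N(\Omega)\le Cg$.

Conversely, suppose that an interval of large length $n$ misses $\Omega\cap(\{c,-c\}+2m\mathbb Z)$. Take $\mathbf f(j)=\chi(j)(e_c-e_{2m-c})$, where $\chi$ is a tent function of width comparable to $n$, chosen so that $f$ is supported in this interval. Then $f|_\Omega=0$ and $\mathcal E(f)\le C\|f\|/n$.

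By (3.2), $\Omega$ is not stabilizing if $g(\Omega)=\infty$. Under the derivative hypothesis we get $\mathcal N(\Omega)\ge g(\Omega)/C$ for large $g(\Omega)$. For bounded $g(\Omega)$, this follows from $\mathcal N(\Omega)\ge(1+\|\mathbf A\|^2)^{-1/2}$. ∎
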